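# How Many Subgroups Does the Generative Bootstrap Need? A Transition at $(\log n)^2$ for Threshold Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generative Bootstrap Sampler of Shin, Wang and Liu shrinks the input of its generator by sharing one Dirichlet weight within each of $S$ subgroups. Its justification is that $S\to\infty$ should recover the full Bayesian bootstrap in total variation. We determine how fast $S$ must grow for a basic nonconvex problem, the one-dimensional threshold classifier under 0–1 loss. Suppose that the covariate is uniform, the regression function has a single zero crossing of order $\beta$, the subgroups are equal in size and independent of the data, and $1\ll S\ll n^{2/(2\beta+1)}$. We prove that the total variation distance between the two bootstrap distributions is

$$\operatorname{erf}\Big(\frac{\kappa\beta}{2\beta+1}\,\frac{\log n}{\sqrt S}\Big)+o_P(1),$$

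where $\kappa\in[1/\pi,1-1/\pi]$ is universal. In this range, $S/(\log n)^2\to\infty$ is therefore necessary and sufficient for equivalence, and the two distributions become mutually singular when $S/(\log n)^2\to0$. We also find the same transition for the external angles of the convex hull of a high-dimensional Gaussian random walk.

## 1 Introduction

The Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994) quantifies uncertainty by repeatedly minimizing a randomly weighted loss. Shin, Wang and Liu (2020) proposed to learn the map from weights to minimizers with a neural network, the *Generative Bootstrap Sampler* (GBS). A network with $n$ inputs is hard to train, so they split the sample into $S$ subgroups and draw one weight per subgroup, with $S=100$ as a default. Their Theorem 2.2 asserts that, under an empirical-process central limit condition, any $S\to\infty$ makes this reduction negligible in total variation.

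Later work has given further upper bounds. The revised article (Shin, Wang and Liu, 2024) states consistency under regularity conditions when $S$ grows faster than $\sqrt n$. Sohn and Ročková (2026), working with smooth convex losses, bound the Wasserstein distance between blocked and ordinary Bayesian bootstraps. We are not aware of an earlier result that determines a necessary rate of growth for $S$.

We find this rate for the threshold classifier, or decision stump, a standard example of nonregular M-estimation (Kim and Pollard, 1990; Bühlmann and Yu, 2002). The first three findings below hold under the margin condition (1), for equal, data-independent subgroups with $1\ll S\ll n^{2/(2\beta+1)}$.

- **A lower bound.** If $S=o((\log n)^2)$, the distance between the two bootstrap distributions tends to one. The losses form a bounded VC class, so a Donsker condition and $S\to\infty$ do not suffice for total variation equivalence.

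- **A matching upper bound.** If $S/(\log n)^2\to\infty$, the distance tends to zero, although the loss is neither convex nor continuous.

- **The whole transition.** Between these regimes the distance is an error function of $\log n/\sqrt S$. The data distribution enters only through $\beta$.

- **A geometric counterpart.** For an $m$-step Gaussian random walk in dimension $S\to\infty$, the expected total variation distance between the external angles of its convex hull and their means is $\operatorname{erf}(\log m/(\pi\sqrt S))+o(1)$. Earlier work on these hulls determines when a point of the walk is a vertex (Eldan, 2014; Kabluchko, Vysotsky and Zaporozhets, 2017).

Two ideas in the proof come from elsewhere. Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample small sets accurately. Identifying a likelihood ratio through a statistic that exhausts its second moment is the conditioning method of Robinson and Wormald (1994) and Janson (1995). To obtain an exact limit, we add a sharp small-correlation formula for log-concave functions and a Gaussian comparison with small *relative* error.

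## 2 Subgroup Bootstrap for a Threshold Classifier

### 2.1 The Model

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d., with $X_i$ uniform on $(0,1)$ and $Y_i\in\{-1,1\}$. Put $\eta(x)=\mathbb E[Y\mid X=x]$. We assume that, for some $\theta_0\in(0,1)$ and $\beta,c_1,c_2>0$,

$$c_1|x-\theta_0|^\beta\le \eta(x)\operatorname{sign}(x-\theta_0)\le c_2|x-\theta_0|^\beta\qquad(0<x<1).\tag{1}$$

The rule that predicts $+1$ when $x>\theta$ has loss

$$l(\theta;x,y)=1\{y=-1\}+y\,1\{x\le\theta\}.$$

Let $\hat\theta_{\mathbf w}$ be the smallest minimizer of $\sum_iw_il(\theta;X_i,Y_i)$ over $[0,1]$. Shin, Wang and Liu assume a unique minimizer. A piecewise constant criterion has one only after a selection rule such as this.

The full bootstrap draws $\mathbf w\sim n\times\mathrm{Dirichlet}(1,\dots,1)$. For the subgroup bootstrap, let $u:\{1,\dots,n\}\to\{1,\dots,S\}$ assign $n/S$ observations to each subgroup, independently of the data. Draw $\boldsymbol\alpha\sim S\times\mathrm{Dirichlet}(1,\dots,1)$ and put $\mathbf w_{\boldsymbol\alpha}=(\alpha_{u(1)},\dots,\alpha_{u(n)})$. Conditionally on the data and on $u$, define

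$$D_n=\sup_U\big|\mathbb P_{\mathbf w}(\hat\theta_{\mathbf w}\in U)-\mathbb P_{\boldsymbol\alpha}(\hat\theta_{\mathbf w_{\boldsymbol\alpha}}\in U)\big|.$$

This is the error of a GBS whose generator returns the subgroup minimizers exactly.

### 2.2 The Transition

Let $R$ be a three-dimensional Bessel process started at zero. For a grid $\mathcal T=\{t_0<\dots<t_r\}\subset(0,\infty)$, put

$$\xi_i=\frac{R(t_i)-R(t_{i-1})}{\sqrt{t_i-t_{i-1}}},\qquad b=\frac{\xi+W}{\sqrt2},\qquad \omega=\frac{\xi-W}{\sqrt2},\tag{2}$$

where $W$ is an independent standard Gaussian vector. Define

$$I(\mathcal T)=\mathbb E\big|\mathbb E[\omega\mid b]\big|^2,\qquad \kappa=\sup_{\mathcal T}\frac{I(\mathcal T)}{\log(t_r/t_0)}.$$

Here $\xi$ models the increments of the weighted loss as seen from its minimum. The data contribute $b$, and the random weights contribute $\omega$.

**Theorem 2.1.** *Assume (1), and suppose that $S\to\infty$ and $S=o(n^{2/(2\beta+1)})$. Then*

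$$D_n-\operatorname{erf}\Big(\frac{\kappa\beta}{2\beta+1}\,\frac{\log n}{\sqrt S}\Big)\longrightarrow0\quad\text{in probability}.$$

*In particular, in this range, $D_n\to0$ in probability if and only if $S/(\log n)^2\to\infty$, and $D_n\to1$ in probability if and only if $S/(\log n)^2\to0$.*

*Proof.* See Section 3.2. The last sentence uses $\kappa>0$, proved next. $\square$

We write $\gamma$ for the standard Gaussian measure in any dimension and $\mathrm{KL}$ for relative entropy.

**Proposition 2.2.** *We have $1/\pi\le\kappa\le1-1/\pi$. For integers with $t\to\infty$ and $t'/t\to\infty$,*

$$I(\{t,t+1,\dots,t'\})=(\kappa+o(1))\log(t'/t).$$

*Proof.* The quantity $I$ is invariant under scaling of the grid. Suppose that $\mathcal T$ contains grids $\mathcal T_1,\mathcal T_2,\dots$ spanning non-overlapping intervals. Their vectors (2) are obtained from those of $\mathcal T$ by a matrix with orthonormal rows. Jensen's inequality gives $I(\mathcal T)\ge\sum_iI(\mathcal T_i)$. In particular, refinement increases $I$.

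Given $R(t_0)$, the path on $[t_0,t_r]$ has density $1\{\text{path positive}\}R(t_r)/R(t_0)$ with respect to Brownian motion. Convexity and data processing give

$$\mathrm{KL}(\xi\,\|\,\gamma)\le\mathbb E\log\frac{R(t_r)}{R(t_0)}=\tfrac12\log(t_r/t_0).\tag{3}$$

The pair $(b,\omega)$ is an orthogonal image of $(\xi,W)$, and a law with mean $v$ has relative entropy at least $|v|^2/2$ with respect to $\gamma$. The chain rule thus yields

$$|\mathbb Eb|^2+I(\mathcal T)\le\log(t_r/t_0).$$

Also $I(\mathcal T)\ge|\mathbb E\omega|^2=|\mathbb Eb|^2$. Since $\mathbb ER(t)=\sqrt{8t/\pi}$, refining the grid makes $|\mathbb Eb|^2$ tend to $\pi^{-1}\log(t_r/t_0)$. Both bounds on $\kappa$ follow.

Finally, $I(\mathcal T)$ is the supremum of $\mathbb E[2\langle F(b),\omega\rangle-|F(b)|^2]$ over bounded continuous $F$. It is therefore lower semicontinuous in the grid points. Choose a nearly optimal grid $\mathcal T$ spanning $[1,\Lambda]$, round the grids $t\Lambda^i\mathcal T\subset[t,t']$ to integers, and add their contributions. This proves the lower bound in the last assertion. The upper bound holds by definition. $\square$

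## 3 Examples

### 3.1 Cube-Root Estimation

The case $\beta=1$ is the usual cube-root problem. For $1\ll S\ll n^{2/3}$, Theorem 2.1 reads

$$D_n=\operatorname{erf}\Big(\frac{\kappa\log n}{3\sqrt S}\Big)+o_P(1).$$

For instance, $S\asymp(\log n)^{3/2}$ gives $D_n\to1$, whereas $S\asymp(\log n)^3$ gives $D_n\to0$.

Informally, the location of a minimum constrains the weighted loss on about $\log n$ dyadic scales. Each scale slightly aligns the vector of subgroup losses with $\boldsymbol\alpha$. Together they shift a chi-squared statistic by order $\log n$, and its standard deviation is of order $\sqrt S$. The shift is visible unless $\sqrt S\gg\log n$.

### 3.2 Coin-Tossing Responses

The core of the problem is the following model. Let $Y_1,\dots,Y_m$ be independent fair signs. Independently, let $u(1),\dots,u(m)$ be i.i.d. uniform on $\{1,\dots,S\}$. Let $K$ be the smallest minimizer of $k\mapsto\sum_{i\le k}w_iY_i$ on $\{0,\dots,m\}$. Given $(Y,u)$, write $p(k)$ and $p^*(k)$ for the probabilities of $K=k$ under the full and subgroup bootstraps.

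**Theorem 3.1.** *If $m,S\to\infty$, then*

$$\frac12\sum_k|p(k)-p^*(k)|-\operatorname{erf}\Big(\frac{\kappa\log m}{2\sqrt S}\Big)\longrightarrow0\quad\text{in probability}.$$

*Proof.* See the appendix. $\square$

*Proof of Theorem 2.1.* Sort the observations by $X$. Then $\hat\theta_{\mathbf w}=X_{(K)}$, where $X_{(0)}=0$ and $K$ is defined as above with $m=n$. The sorted labels form a uniformly random arrangement, independent of the sorted data. Under both schemes the sorted weights are exchangeable with a fixed sum. They are thus nonpositively correlated, with mean one and second moment at most two.

Fix $\varepsilon>0$ and let $k_0=\#\{i:X_i\le\theta_0\}$. By the exponential representation of uniform order statistics, there is $B$ such that the following holds with probability at least $1-\varepsilon$ for large $n$. Each side of $\theta_0$ contains at least $n/B$ observations, and for all $j$, the $j$th closest on that side lies at distance between $j/(Bn)$ and $Bj/n$. Condition on such covariates.

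Number the observations outward on one side, reversing the signs of $Y$ and $\eta$ on the left. For $T<t\le2T$, Chebyshev's inequality gives

$$\sum_{j\le t}w_j\eta(X_j)\ge c(T/n)^\beta\sum_{T/2<j\le T}w_j\ge c'T^{\beta+1}n^{-\beta},$$

except with probability $C/T$. By Kolmogorov's inequality given the weights, $\max_{t\le2T}|\sum_{j\le t}w_j(Y_j-\eta(X_j))|$ reaches this level with probability at most $Cn^{2\beta}/T^{2\beta+1}$.

Put $m=2\lceil\Lambda n^{2\beta/(2\beta+1)}\rceil$ and sum over $T=m/2,m,2m,\dots$. For large $\Lambda$, under either scheme, all minimizers lie within $m/2$ of $k_0$ with probability at least $1-\varepsilon$. Restricting the minimization to this window changes $D_n$ by at most $2\varepsilon$ in expectation.

The signs in the window are independent with means $O((m/n)^\beta)$. Their likelihood ratio with respect to fair signs has second moment at most $\exp(Cm^{2\beta+1}/n^{2\beta})=O(1)$. The labels are $m$ draws without replacement from an urn with $n$ balls of $S$ colors. By Stam (1978), their relative entropy with respect to draws with replacement is at most

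$$\frac{(S-1)m(m-1)}{2(n-1)(n-m+1)}\longrightarrow0.$$

Hence convergence in probability transfers from Theorem 3.1 to the window. Since $\log m/\log n\to2\beta/(2\beta+1)$, letting $\varepsilon\to0$ completes the proof. $\square$

## 4 An Extension to Convex Hulls of Random Walks

Consider an $m$-step random walk in $\mathbb R^S$ with standard Gaussian increments. Given the walk, let $\vartheta(k)$ be the probability that its $k$th point minimizes the inner product with a uniform random unit vector. This is the external angle of the convex hull at that point. Its mean is the discrete arcsine law

$$\bar\vartheta(k)=4^{-m}\binom{2k}k\binom{2m-2k}{m-k}.$$

**Theorem 4.1.** *If $m,S\to\infty$, then*

$$\frac12\,\mathbb E\sum_{k=0}^m|\vartheta(k)-\bar\vartheta(k)|=\operatorname{erf}\Big(\frac{\log m}{\pi\sqrt S}\Big)+o(1).$$

*Proof.* See Appendix A.6. $\square$

## 5 Discussion

Under the conditions of Theorem 2.1, subgrouping can compress $n$ weights to slightly more than $(\log n)^2$ without changing the bootstrap distribution asymptotically, and it can go no further. The obstruction persists for a perfectly trained generator.

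The result concerns total variation, which detects fine structure. It does not imply that interval endpoints differ appreciably. Our target is also the Bayesian bootstrap distribution itself. Whether a bootstrap estimates the sampling distribution is a separate question, and it can fail to do so in cube-root problems (Abrevaya and Huang, 2005).

We have not determined the exact value of $\kappa$ or a finite-sample error bound. Multinomial weights and multivariate classifiers are not covered.

## Appendix

### A.1 Standard Tools

We use Prékopa's theorem, that marginals of log-concave functions are log-concave, and the following results. Below, $G$ is a standard Gaussian vector and $Z\sim N(0,1)$.

**(F1)** If $\nu$ has a log-concave density with respect to $\gamma$, then $\operatorname{Var}_\nu F\le\int|\nabla F|^2d\nu$. For every $\nu'$, the quadratic Wasserstein distance satisfies $\mathcal W_2(\nu',\nu)^2\le2\mathrm{KL}(\nu'\|\nu)$.

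**(F2)** If $g(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,G)$ and $\ell>1$, then $\|g\|_{L^\ell(\gamma)}\le\|f\|_{L^{1+(\ell-1)\rho^2}(\gamma)}$. For (F1), (F2) and Bochner's identity below, see Bakry, Gentil and Ledoux (2014).

**(F3)** Take $t$ independent centered vectors $x_j\in\mathbb R^d$ with identity covariance and $\mathbb Ee^{|x_j|/\lambda}\le2$, where $\lambda\ge1$. They can be coupled with independent standard Gaussian vectors so that, for all $z\ge0$, the maximal difference of partial sums exceeds $(2\lambda d)^{C}(\log(2t)+z)$ with probability at most $e^{-z}$. Here $C$ is absolute. This follows from Zaitsev (2002, Theorem 2). Its bound on third derivatives of the cumulant generating function holds with $\tau=O(\lambda^3)$, by Cauchy's estimates.

**(F4)** For a uniform permutation $\varsigma$ of $\{1,\dots,S\}$, the sum $V=\sum_ic_{i\varsigma(i)}$ satisfies, with an absolute $c>0$,

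$$\mathbb P(|V-\mathbb EV|\ge t)\le4\exp\Big(-\frac{ct^2}{S^{-1}\sum c_{ij}^2+t\max|c_{ij}|}\Big)$$

(Bercu, Delyon and Rio, 2015, Chapter 4). If $c_{ij}=v_iv_j$, with $\sum v_i=0$, $|v|=1$ and $S\max v_i^4\to0$, then $\sqrt S\,V\Rightarrow Z$ (Hoeffding, 1951).

**(F5)** A centered random walk with finite positive variance, started at $z\ge0$, stays positive for $t$ steps with probability at most $C(1+z)/\sqrt t$. The constant depends on the step law (Kozlov, 1976).

### A.2 Two Lemmas on Log-Concave Functions

Let $f:\mathbb R^d\to[0,1]$ be log-concave, with $\int f\,d\gamma=e^{-M}>0$. Let $\nu_f=e^Mf\gamma$ have mean $\mu_f$ and covariance $\Sigma_f$. By (F1), $\Sigma_f\preceq\mathrm{Id}$. Gaussian laws maximize entropy for given covariance, so, with the Frobenius norm,

$$\tfrac12|\mu_f|^2+\tfrac14\|\mathrm{Id}-\Sigma_f\|^2\le\mathrm{KL}(\nu_f\|\gamma)\le M.$$

For $0<\rho<1$, write $s=\sqrt{1-\rho^2}$ and define

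$$f_{\rho,b}(x)=f(\rho b+sx),\qquad g_\rho(b)=\int f_{\rho,b}\,d\gamma,\qquad \varphi_\rho=\log g_\rho.$$

Let $\mu_\rho(b)$ and $\Sigma_\rho(b)$ be the mean and covariance of $\nu_{f_{\rho,b}}$. Differentiation gives

$$\nabla\varphi_\rho=\frac\rho s\mu_\rho,\qquad\nabla^2\varphi_\rho=\frac{\rho^2}{s^2}(\Sigma_\rho-\mathrm{Id}).\tag{4}$$

Consequently,

$$|\nabla\varphi_\rho|^2\le2(\rho/s)^2|\varphi_\rho|,\qquad\|\nabla^2\varphi_\rho\|^2\le4(\rho/s)^4|\varphi_\rho|.\tag{5}$$

In particular, $\sqrt{2|\varphi_\rho|}$ is $(\rho/s)$-Lipschitz.

**Lemma A.1.** *Let $G,G'$ be jointly Gaussian standard vectors with cross-covariance $q\,\mathrm{Id}$, where $|q|<1$. Put $Q_f(q)=e^{2M}\mathbb Ef(G)f(G')$. Then $Q_f(q)\le e^{2|q|M}$. Along any sequence of $(d,f,q)$ with $q\to0$ and $|q|M$ bounded,*

$$Q_f(q)=e^{q|\mu_f|^2}+o(1).$$

*Proof.* We may assume $q\ne0$. Take $\rho=\sqrt{|q|}$ and $h=e^Mg_\rho$. Then

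$$Q_f(q)=\mathbb Eh(G)h(\operatorname{sign}(q)G),\qquad\mathbb Eh(G)=1,\qquad\mathbb E[Gh(G)]=\rho\mu_f.\tag{6}$$

By (F2), $\|h\|_\ell\le e^{(\ell-1)|q|M}$. The case $\ell=2$ proves the first assertion.

Along the sequence, the Paley–Zygmund and Markov inequalities give $\gamma(1/2\le h\le C)\ge c$ for fixed $c,C>0$. On this set $|\varphi_\rho|\le M+\log2$. The Lipschitz property and (F1) imply $\int|\varphi_\rho|\,d\gamma=O(1+M)$. By (5),

$$\int\|\nabla^2\log h\|^2d\gamma=O(q^2(1+M))\to0.$$

Two applications of the variance inequality in (F1) show that $\log h(x)-a-\langle v,x\rangle\to0$ in $L^2(\gamma)$, for suitable $a$ and $v$. The law $N(a,|v|^2)$ therefore gives mass bounded away from zero to a fixed bounded interval. Thus $a$ and $|v|$ are bounded.

It follows that $h-e^{a+\langle v,\cdot\rangle}\to0$ in probability. Boundedness in $L^4$ gives convergence in $L^2$. The last two identities in (6) now yield $a+|v|^2/2\to0$ and $|v-\rho\mu_f|\to0$. The first identity gives the result. $\square$

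Set $\rho_0=1/\sqrt2$ and $\lambda_\rho=e^Mg_\rho\gamma$. The probability measure $\lambda_\rho$ satisfies (F1).

**Lemma A.2.** *Along any sequence with $M\to\infty$ and $(\rho-\rho_0)\sqrt M\to0$, if $b\sim\lambda_{\rho_0}$, then*

$$g_\rho(b)/g_{\rho_0}(b)=1+o_P(1),\qquad|\mu_\rho(b)-\mu_{\rho_0}(b)|=O_P(M^{1/4}).$$

*Proof.* Let $\mathcal L_\rho=\Delta-(b-\nabla\varphi_\rho)\cdot\nabla$. For $\rho$ near $\rho_0$, Bochner's identity and (4) give

$$\begin{aligned}\int(\mathcal L_\rho F)^2d\lambda_\rho&=\int\big(\|\nabla^2F\|^2+\langle(\mathrm{Id}-\nabla^2\varphi_\rho)\nabla F,\nabla F\rangle\big)d\lambda_\rho\\&\le C\int(\|\nabla^2F\|^2+|\nabla F|^2)\,d\lambda_\rho.\end{aligned}\tag{7}$$

The functions used here are smooth with derivatives of polynomial growth, which justifies integration by parts.

The Ornstein–Uhlenbeck equation reads $\rho\,\partial_\rho g_\rho=-g_\rho\mathcal L_\rho\varphi_\rho$. Also $\int|\varphi_\rho|\,d\lambda_\rho=M-\mathrm{KL}(\lambda_\rho\|\gamma)\le M$. Equations (5) and (7) therefore give $\|e^M\partial_\rho g_\rho\|_{L^1(\gamma)}\le C\sqrt M$. Integrating in $\rho$ proves the first assertion.

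Put $F=\varphi_\rho-\varphi_{\rho_0}=o_P(1)$. The Lipschitz function $\sqrt{|\varphi_\rho|}$ is $O_P(\sqrt M)$ under $\lambda_{\rho_0}$, so (F1) gives $\int|\varphi_\rho|\,d\lambda_{\rho_0}=O(M)$. By (5) and (7),

$$\int|\nabla F|^2\operatorname{sech}^2(F)\,d\lambda_{\rho_0}=-\int\tanh(F)\,\mathcal L_{\rho_0}F\,d\lambda_{\rho_0}=O(\sqrt M).$$

Hence $|\nabla F|=O_P(M^{1/4})$. Finally, (4) gives $\mu_\rho-\mu_{\rho_0}=(s/\rho)\nabla F+(s/\rho-1)\mu_{\rho_0}$, and $|\mu_{\rho_0}|=O_P(\sqrt M)$. $\square$

### A.3 Gaussian Approximation with Relative Error

We now work in the model of Theorem 3.1. Put $N=\log m$ and fix $\zeta\in(0,1/2)$. Call $k$ *central* if $\zeta m\le k\le(1-\zeta)m$. By the arcsine law,

$$\sum_{k\text{ central}}\mathbb Ep(k)\ge1-2\sqrt\zeta-o(1).\tag{8}$$

All estimates are uniform over central $k$, and constants $C$ may depend on $\zeta$. Given $\varepsilon\in(0,1/4)$, we will choose a large integer $J$, then a small $\delta\in(0,1)$, and then let $m\to\infty$.

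**Weights.** Rescaling does not affect $K$. We take the full weights to be independent exponentials with mean $\rho_0$. We rescale $\boldsymbol\alpha$ to have mean square one, and write $\rho$ for its average. Call $\boldsymbol\alpha$ *good* if

$$|\rho-\rho_0|\le S^{-0.4},\qquad S^{-1}\sum_ie^{\alpha_i/2}\le2,$$

and its empirical law is within Prokhorov distance $\delta_S$ of the exponential law with mean $\rho_0$. If $\delta_S\to0$ slowly enough, $\boldsymbol\alpha$ is good with probability tending to one.

**Blocks.** Fix $k$ and renumber positions outward from it by $j=\pm1,\pm2,\dots$. Put $y_j=Y_{k+j}$ and $y_{-j}=-Y_{k+1-j}$ for $j\ge1$. Call a sequence of steps *positive* if its outward partial sums are strictly positive on both sides. If $(y_jw_j)$ is positive, then $K=k$. Under the full bootstrap the converse holds almost surely.

The indices $|j|\le J$ form one block, the *head*. The remaining indices form the *tail*. On each side, split the tail into blocks $T<|j|\le2T$ of *scale* $T=J,2J,4J,\dots$, the last of which may be incomplete.

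Define a norm $\|x\|_*$ as the maximum of the following block norms:

- on the head, $(J/\delta)\max_j|x_j|$;
- on a block of scale $T$, $T^{-0.45}$ times the largest absolute sum over an initial segment.

Write $A^r$ for the open $r$-neighborhood of a set $A$ in this norm. Call $x$ *regular* if its head coordinates lie in $[0,1/\delta]$ and, in every block of scale $T$, sums over intervals of length at most $T^{0.85}$ have absolute value at most $T^{0.45}$. For pairs of vectors, use the larger of the two norms and require both to be regular.

The *reference vector* $\tilde x$ has independent coordinates, exponential with mean $\rho_0$ on the head and standard Gaussian on the tail. A *reference pair* with correlation $q$ has independent heads, and its Gaussian tails have coordinatewise correlation $q$.

**Lemma A.3.** *For $J$ large enough in terms of $\varepsilon$, and any $\delta$, there is $\delta'>0$ with the following property. Let $x$ have independent coordinates in $\mathbb R$ or $\mathbb R^2$. Let $\tilde x$ be the reference vector, or a reference pair with $|q|\le1/2$. Suppose that each head coordinate of $x$ is within Prokhorov distance $\delta'$ of that of $\tilde x$. Suppose that each tail coordinate has the same mean and covariance as that of $\tilde x$, and $\mathbb Ee^{|x_j|/100}\le2$. Then, for every set $A$ of regular elements and every $r\ge4$,*

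$$\mathbb P(x\in A^r)\le(1+\varepsilon)\,\mathbb P(\tilde x\in A^{r+1}),$$

*and the same holds with $x$ and $\tilde x$ exchanged.*

*Proof.* First consider a block of scale $T$ and a regular element $a$ on it. Replace $a$ by its averages on successive intervals of length $\lfloor T^{0.85}\rfloor$, and by zero on the leftover interval. The result $\bar a$ satisfies $\|a-\bar a\|_*\le2$ and $|\bar a|^2\le CT^{0.2}$.

The Brownian small-ball estimate gives $\mathbb P(\|\tilde x\|_*<1)\ge e^{-CT^{0.1}}$ on this block. By the Cameron–Martin formula and symmetry of the ball, translating it by $\bar a$ reduces its probability by a factor of at most $e^{C|\bar a|^2}$. Thus

$$\mathbb P(\|\tilde x-a\|_*<3)\ge e^{-CT^{0.2}}.$$

By (F3), after whitening, there is a coupling with $\mathbb P(\|x-\tilde x\|_*\ge1)\le e^{-cT^{0.45}}$. The ball of radius four about $a$ therefore has probability at least $\frac12e^{-CT^{0.2}}$ under both laws. For any nonempty set $U$ of regular elements of the block and large $J$,

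$$\mathbb P(x\in U^r)\le\mathbb P(\tilde x\in U^{r+1})+e^{-cT^{0.45}}\le(1+1/T)\,\mathbb P(\tilde x\in U^{r+1}),$$

and symmetrically. The outer inequality is trivial for empty $U$.

On the head, balls of radius three about regular points have reference probability at least $c(J,\delta)>0$. For small $\delta'$, Strassen's coupling gives the same inequalities with factor $1+\varepsilon/2$.

Now replace the blocks one at a time, increasing the radius in each replaced block by one. At each stage the event is a union, over $a\in A$, of products of balls. With the other blocks fixed, its section has the form $U^r$. The total factor is at most $(1+\varepsilon/2)e^{4/J}\le1+\varepsilon$. $\square$

**A Gaussian version of $p(k)$.** Using (F3) independently on each tail block, couple $y$ with a standard Gaussian vector $b$. Do this for every $k$, and let $\mathcal F$ be generated by the signs and all these vectors. It is independent of the labels, the weights and $\tilde x$. Subscripts $\mathcal F$ denote conditioning.

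Encode the subgroup weights by the vector

$$x^{\boldsymbol\alpha}_j=\alpha_{u(j)}\ \text{ on the head},\qquad x^{\boldsymbol\alpha}_j=y_j(\alpha_{u(j)}-\rho)/s\ \text{ on the tail}.$$

Define $x^{\mathbf w}$ in the same way from the full weights, with $\rho=\rho_0$. Given $\mathcal F$, Lemma A.3 applies to $x^{\mathbf w}$ and, for large $S$ and fixed good $\boldsymbol\alpha$, to $x^{\boldsymbol\alpha}$.

To a vector $x$ we attach two sequences of steps, both equal to $y_jx_j$ on the head. On the tail, the *actual steps* are $\rho y_j+sx_j$ and the *reference steps* are $\rho b_j+sx_j$. The actual steps of $x^{\mathbf w}$ and $x^{\boldsymbol\alpha}$ are the weighted signs.

For fixed head signs, let $f(\xi)$ be the probability that the head steps $y_j\tilde x_j$, followed by tail steps $\xi_j$, are positive. This function is log-concave. In the notation of Appendix A.2,

$$g_\rho(b)=\mathbb P_{\mathcal F}(\text{the reference steps of }\tilde x\text{ are positive}).$$

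Both $f$ and $p(k)$ vanish unless $y_1=y_{-1}=1$. Write $g=g_{\rho_0}(b)$, and note that $\mathbb Eg_\rho(b)=\mathbb Eg$ for all $\rho$.

If $\|y-b\|_*\le1$ on the tail, let $A_\rho$ consist of the regular $x$ whose reference partial sums are at least $100\delta$ on the head and at least $100|j|^{0.45}$ at every tail index $j$. Otherwise let $A_\rho=\emptyset$. The sum of $T^{0.45}$ over the scales up to $|j|$ is less than $4|j|^{0.45}$. Hence

$$x\in A_\rho^{10}\ \Longrightarrow\ \text{both the actual and the reference steps of }x\text{ are positive}.\tag{9}$$

**Lemma A.4.** *We have $\mathbb Ep(k),\mathbb Eg\le C/m$, with $C$ independent of $J$. One can choose $J$ and $\delta$ so that, for large $m$ and all $\rho$,*

$$\mathbb E\big[g_\rho(b)-\mathbb P_{\mathcal F}(\tilde x\in A_\rho)\big]\le\varepsilon/m,\qquad\mathbb E|p(k)-g|\le C\varepsilon/m.$$

*Proof.* Unconditionally, the actual steps of $x^{\mathbf w}$ are i.i.d. Laplace. The reference steps of $\tilde x$ are Laplace on the head and standard Gaussian on the tail. We treat both walks together. The sides are independent, so consider one side, of length $t\ge\zeta m$, with partial sums $V_j$.

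Optional stopping and the exponential overshoot give $\mathbb E[V_J;V_1,\dots,V_J>0]\le1$. With (F5), this shows that either walk is positive up to time $j$ with probability at most $C/\sqrt j$, uniformly in $J$. The first assertion follows. We next bound the probability that the walk is positive up to $t$ and has one of three defects.

*An irregular or badly coupled tail block.* By Bernstein's inequality and (F3), a block of scale $T$ is irregular, or has $\|y-b\|_*>1$, with probability at most $e^{-cT^{0.05}}$. If $T\le t/4$, apply (F5) from time $2T$ and then Cauchy–Schwarz. The contribution is at most $C\sqrt{T/t}\,e^{-cT^{0.05}/2}$. For $T>t/4$ this bound is immediate.

*A low point on the tail,* meaning $V_j\le200j^{0.45}$. Stop at the first such point in a block of scale $T$ and apply (F5). For $T\le t/4$, the contribution is at most $CT^{-1/2}T^{0.45}t^{-1/2}$. For the remaining blocks, points $j\le t-t^{0.95}$ contribute $O(t^{-0.05}t^{-0.475})$. A low point after $t-t^{0.95}$ forces $V_t\le t^{0.49}$, except on an event of superpolynomially small probability. Since $V_t-V_{\lfloor t/2\rfloor}$ has density at most $C/\sqrt t$, such points contribute $O(t^{-0.51})$.

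*A defect on the head,* meaning a coordinate above $1/\delta$ or a partial sum in $(0,100\delta)$. Call this event $E_\delta$. It contributes at most $Ct^{-1/2}\mathbb E[1+|V_J|;E_\delta]$. For fixed $J$, this expectation tends to zero with $\delta$.

Taking $J$ large and then $\delta$ small makes the total an arbitrarily small multiple of $t^{-1/2}$. Multiply by the probability $C/\sqrt m$ that the other side is positive. A positive walk without defects has its encoding in $A_\rho$. This proves the first displayed bound, and also

$$\mathbb E\big[p(k)-\mathbb P_{\mathcal F}(x^{\mathbf w}\in A_{\rho_0})\big]\le\varepsilon/m.$$

Finally, (9) and Lemma A.3 give

$$(1+\varepsilon)p(k)\ge\mathbb P_{\mathcal F}(\tilde x\in A_{\rho_0}),\qquad(1+\varepsilon)g\ge\mathbb P_{\mathcal F}(x^{\mathbf w}\in A_{\rho_0}).$$

Together these bound the expected positive and negative parts of $p(k)-g$. $\square$

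### A.4 A Statistic That Detects the Subgroups

Let $J_1$ be the first scale exceeding $e^{\sqrt N}$. Call $j$ a *middle* index if $J_1<|j|\le m/J_1$, and let $P$ be the projection onto the middle coordinates. Let $e^\circ$ be the unit vector proportional to $|j|^{-1/2}$ on these indices and zero elsewhere. Write $\mu=\mu_{\rho_0}$.

**Lemma A.5.** *Fix $J$ and head signs with $y_1=y_{-1}=1$. Then $M=N+O(1)$, and $\langle e^\circ,\mu_f\rangle\ge\sqrt N$ for large $m$. If $b\sim\lambda_{\rho_0}$, then*

$$|\mu(b)|^2=(2\kappa+o_P(1))N,\qquad|P\mu(b)|^2=(2\kappa+o_P(1))N.$$

*Proof.* Constants here may depend on $J$. Let $\nu'$ be the law of the tail vector $\xi_{\pm(J+i)}=R^\pm(i+1)-R^\pm(i)$, for two independent Bessel processes. By (3), $\mathrm{KL}(\nu'\|\gamma)\le N$.

The partial sums of $\xi$ exceed $-R^\pm(1)$. Require the first weight on each side to exceed $J+R^\pm(1)$, and the other head weights to be at most one. This shows that $f(\xi)\ge c\exp(-\sqrt2(R^+(1)+R^-(1)))$. Consequently,

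$$0\le\mathrm{KL}(\nu'\|\nu_f)=\mathrm{KL}(\nu'\|\gamma)-M-\int\log f\,d\nu'\le N-M+O(1).$$

Lemma A.4 gives $M\ge N-O(1)$. Thus $M=N+O(1)$ and $\mathrm{KL}(\nu'\|\nu_f)=O(1)$. By (F1), the means of the two laws are $O(1)$ apart. The formula for $\mathbb ER(t)$ then gives $\langle e^\circ,\mu_f\rangle=(2/\sqrt\pi+o(1))\sqrt N$.

Form $(b,\omega)$ from $\xi$ as in (2). If $\xi\sim\nu_f$, then $b\sim\lambda_{\rho_0}$, and $\omega$ given $b$ has law $\nu_{f_{\rho_0,b}}$. If $\xi\sim\nu'$, denote the law of $b$ by $\lambda'$ and the conditional mean of $\omega$ by $\mu'(b)$. The chain rule, with (F1) applied to both the marginal and the conditional laws, gives

$$\mathcal W_2(\lambda',\lambda_{\rho_0})^2+\int|\mu-\mu'|^2d\lambda'\le2\mathrm{KL}(\nu'\|\nu_f)=O(1).$$

By (4), $\mu$ is 1-Lipschitz. Therefore $\|\mu\|_{L^2(\lambda_{\rho_0})}=\|\mu'\|_{L^2(\lambda')}+O(1)$, and $|\mu(b)|$ has variance at most one. The same holds with $P$ inserted. Finally, Jensen's inequality and Proposition 2.2 give

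$$(2\kappa-o(1))N\le\int|P\mu'|^2d\lambda'\le\int|\mu'|^2d\lambda'\le2\kappa N.\qquad\square$$

Call a unit vector $e$ *admissible* if it is supported on the middle indices, is nonincreasing there in $|j|$ on each side, and satisfies $0\le e_j\le3/\sqrt{|j|}$. The vector $e^\circ$ is admissible.

The function $g_{\rho_0}(b)$ is nondecreasing in each outward partial sum of $b$. By (4), $\mu_j(b)$ is thus nonnegative and nonincreasing on each side, so $\mu_j\le|\mu|/\sqrt{|j|-J}$. Hence $P\mu/|P\mu|$ is admissible whenever $0<|\mu|\le2|P\mu|$.

Let $v_j\in\mathbb R^S$ have coordinates $\sqrt S\,(1\{u(j)=i\}-1/S)$. These vectors are i.i.d. and centered, with identity covariance on the hyperplane of zero coordinate sum. For an admissible, $\mathcal F$-measurable $e$, define

$$z_k=\sum_je_jy_jv_j,\qquad H_k=\frac{|z_k|^2-(S-1)}{\sqrt{2(S-1)}}.$$

**Lemma A.6.** *Suppose that $S\to\infty$ and $S\le N^3$. Given $\mathcal F$, we have $H_k\Rightarrow Z$. For fixed $t$, any fixed good $\boldsymbol\alpha$, any $\tau\ge1$ and any $A\subset\{x:\langle e,x\rangle\ge\tau\}$,*

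$$\mathbb P_{\mathcal F}(x^{\boldsymbol\alpha}\in A^7,\ H_k>t)\ge\mathbb P_{\mathcal F}(x^{\boldsymbol\alpha}\in A^5)\Big\{\mathbb P\Big(Z+\frac{(\tau-1)^2}{\sqrt{2S}}>t\Big)-o(1)\Big\}-2m^{-10}.$$

*Both statements are uniform in $\mathcal F,\boldsymbol\alpha,\tau$ and $A$.*

*Proof.* By (F3), couple $y_jv_j$, for $|j|>J_1$, with independent standard Gaussian vectors $G_j$ on the hyperplane. Do so independently of the remaining labels. Outside an event of probability $m^{-10}$, their outward partial sums differ by at most $N^C$.

Put $z'=\sum e_jG_j$, which is standard Gaussian on the hyperplane. Outside the exceptional event, summation by parts gives $|z_k-z'|\le6N^C/\sqrt{J_1}=o(1/S)$. This proves the first assertion.

Let $\hat\alpha$ be the unit vector with coordinates $(\alpha_i-\rho)/(s\sqrt S)$. On the tail, $x_j^{\boldsymbol\alpha}=\langle\hat\alpha,y_jv_j\rangle$. Define $x'$ by replacing this coordinate with $\langle\hat\alpha,G_j\rangle$ for $|j|>J_1$. Outside the exceptional event, $\|x'-x^{\boldsymbol\alpha}\|_*<1$, so

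$$x^{\boldsymbol\alpha}\in A^5\ \Longrightarrow\ x'\in A^6\ \Longrightarrow\ x^{\boldsymbol\alpha}\in A^7.$$

If $x'\in A^6$, summation by parts within blocks gives

$$\langle\hat\alpha,z'\rangle=\langle e,x'\rangle\ge\tau-36\sum_{\text{scales }T\ge J_1}T^{-0.05}\ge\tau-1.$$

The component of $z'$ orthogonal to $\hat\alpha$ is independent of $x'$, and its squared length is $\chi^2_{S-2}$. The central limit theorem for this variable completes the proof. $\square$

### A.5 Proof of Theorem 3.1

By passing to subsequences, assume that

$$\frac{2\kappa N}{\sqrt{2S}}\longrightarrow\sigma\in[0,\infty].$$

We must show that the distance tends to $\operatorname{erf}(\sigma/(2\sqrt2))$.

**The case $\sigma=\infty$.** Take $e=e^\circ$ and a good $\boldsymbol\alpha$. Given the head signs and positivity of its reference steps, the tail of $\tilde x$ has the law of $s\xi-\rho W$, where $\xi\sim\nu_f$ and $W$ is an independent standard Gaussian vector. By Lemma A.5, $\langle e,\tilde x\rangle$ then has mean at least $0.6\sqrt N$, and its variance is at most one.

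Put $\tau=\sqrt N/2$ and $A=\{x\in A_\rho:\langle e,x\rangle\ge\tau\}$. Chebyshev's inequality and Lemma A.4 give $\mathbb P(\tilde x\in A)\ge\mathbb Ep(k)-C\varepsilon/m$. Since $\tau^2/\sqrt S\to\infty$, Lemmas A.3 and A.6, with (9), yield

$$\mathbb P(K=k,\ H_k>t\mid\boldsymbol\alpha)\ge\mathbb Ep(k)-C\varepsilon/m$$

for fixed $t$ and large $m$. For $U=\{k\text{ central}:H_k>t\}$, we obtain

$$\mathbb Ep^*(U)\ge1-2\sqrt\zeta-C\varepsilon-o(1),\qquad\mathbb Ep(U)\le\mathbb P(Z>t)+o(1).$$

Let $\varepsilon\to0$, then $\zeta\to0$ and $t\to\infty$. The distance tends to one.

**The case $\sigma<\infty$.** Now $S\ge cN^2$. Take $e=P\mu(b)/|P\mu(b)|$ when this is defined and admissible, and $e=e^\circ$ otherwise. For $L\ge1$, put

$$\psi(t)=e^{\sigma t-\sigma^2/2},\qquad\psi_L=\min(\psi,L),\qquad\Delta_L=\|\psi(Z)-\psi_L(Z)\|_2.$$

We will show that $p^*(k)$ is close to $p(k)\psi_L(H_k)$. If $\sigma=0$, then $\psi_L\equiv1$ and Lemma A.6 is not needed. If $\sigma>0$, its condition $S\le N^3$ holds. Constants $C_L$ may depend on $L,\sigma$ and $\zeta$.

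Condition on the sorted vector $a$ of subgroup weights, and suppose that it is good. Then $\boldsymbol\alpha$ is a uniform permutation of $a$, and $\rho$ is fixed. Let $p^a(k)$ be the resulting probability of $K=k$, so that $p^*(k)$ is its average over $a$. By (9),

$$\Pi:=\mathbb P(x^{\boldsymbol\alpha}\in A_\rho^7\mid\mathcal F,u,a)\le p^a(k).$$

*Step 1: typical data.* Call $\mathcal F$ *typical* if

$$g\ge m^{-2},\qquad g_\rho(b)=(1+o(1))g,\qquad\mathbb P_{\mathcal F}(\tilde x\in A_\rho)\ge g_\rho(b)-\sqrt\varepsilon\,g,$$

and both $|\mu_\rho(b)|$ and $\langle e,\mu_\rho(b)\rangle$ equal $(1+o(1))\sqrt{2\kappa N}$. The tolerances are deterministic and tend to zero sufficiently slowly.

Given the head signs, weighting the law of $b$ by $g$ and normalizing produces $\lambda_{\rho_0}$. Also $|\rho-\rho_0|\sqrt M=O(N^{-0.3})$. Lemmas A.2, A.4 and A.5, with Markov's inequality, imply

$$\mathbb E[g;\ \mathcal F\text{ not typical}]\le(\sqrt\varepsilon+o(1))/m.\tag{10}$$

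In Steps 2 and 3, $\mathcal F$ is typical, and all estimates are uniform over good $a$.

*Step 2: the mixed moment.* Take $\tau=\langle e,\mu_\rho(b)\rangle-N^{1/4}$ and $A=\{x\in A_\rho:\langle e,x\rangle\ge\tau\}$. Given $\mathcal F$ and positivity, the tail of $\tilde x$ has mean $\mu_\rho(b)$ and covariance at most the identity. Hence $\mathbb P_{\mathcal F}(\tilde x\in A)\ge(1-\sqrt\varepsilon-o(1))g$.

Since $(\tau-1)^2/\sqrt{2S}\to\sigma$, Lemmas A.3 and A.6 give, for $\sigma>0$,

$$\mathbb E_{\mathcal F}[\Pi\,1\{H_k>t\}]\ge g\{\mathbb P(Z+\sigma>t)-2\sqrt\varepsilon-o(1)\}.$$

Integrate against $d\psi_L(t)$ and use $\mathbb E\psi_L(Z+\sigma)=\mathbb E\psi(Z)\psi_L(Z)$. This yields

$$\mathbb E_{\mathcal F}[\Pi\psi_L(H_k)]\ge g\{\mathbb E\psi(Z)\psi_L(Z)-2L\sqrt\varepsilon-o(1)\}.\tag{11}$$

For $\sigma=0$, (11) follows from Lemma A.3 alone.

*Step 3: the second moment.* Let $\boldsymbol\alpha,\boldsymbol\alpha'$ be independent permutations of $a$. Given these and $\mathcal F$, the pair $(x^{\boldsymbol\alpha},x^{\boldsymbol\alpha'})$ has independent coordinates, with tail correlation $q=\langle\hat\alpha,\hat\alpha'\rangle$.

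Goodness gives $\max_i\hat\alpha_i^2=O((\log S)^2/S)$. By (F4), $\sqrt S\,q\Rightarrow Z$, and every fixed exponential moment of $\sqrt S|q|$ stays bounded. Moreover, $\mathbb P(|q|>1/2)\le4e^{-cS/(\log S)^2}$.

Apply (F4) also to finitely many bounded continuous test functions. The empirical law of the pairs $(\alpha_i,\alpha_i')$ is within Prokhorov distance $\delta'$ of the product exponential law, except with probability $O(e^{-c'S})$. As $S\ge cN^2$, the two exceptional probabilities total at most $m^{-10}$. Lemma A.3 and (9) give

$$\mathbb E_{\mathcal F}\Pi^2\le(1+\varepsilon)\,g_\rho(b)^2\,\mathbb E_qQ_{f_{\rho,b}}(q)+m^{-10}.$$

Here $-\log g_\rho(b)\le2N+1=O(\sqrt S)$. Lemma A.1 therefore supplies both uniform integrability and the limit

$$\mathbb E_qQ_{f_{\rho,b}}(q)\longrightarrow\mathbb Ee^{\sqrt2\sigma Z}=e^{\sigma^2}=\mathbb E\psi(Z)^2.$$

Combining this with (11) and $\mathbb E_{\mathcal F}\psi_L(H_k)^2\to\mathbb E\psi_L(Z)^2$, we find

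$$\mathbb E_{\mathcal F}\big(\Pi/g-\psi_L(H_k)\big)^2\le\Delta_L^2+C_L\sqrt\varepsilon+o(1).\tag{12}$$

*Step 4: summing over $k$.* Put $\hat p(k)=p(k)\psi_L(H_k)$ for central $k$, and $\hat p(k)=0$ otherwise. Use (10), (12), $\Pi\le p^a(k)$ and Lemma A.4, and then average over $a$. Vectors $a$ that are not good contribute $o(1)$, because $\hat p\le Lp$. Thus

$$\mathbb E\sum_k(\hat p(k)-p^*(k))_+\le C\Delta_L+C_L\varepsilon^{1/4}+o(1).$$

By (8), $\mathbb E\sum\hat p(k)\ge1-2\sqrt\zeta-\Delta_L-o(1)$, whereas $\sum p^*(k)=1$. Therefore

$$\mathbb E\sum_k|\hat p(k)-p^*(k)|\le2\sqrt\zeta+C\Delta_L+C_L\varepsilon^{1/4}+o(1).$$

The distance is $\sum_k(p(k)-p^*(k))_+$. Up to an expected error of $4\sqrt\zeta+C\Delta_L+C_L\varepsilon^{1/4}+o(1)$, it equals

$$F=\sum_{k\text{ central}}p(k)\,(1-\psi(H_k))_+.$$

*Step 5: concentration.* Given $\mathcal F$, the factors $(1-\psi(H_k))_+$ lie in $[0,1]$. Their means tend uniformly to

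$$\mathbb E(1-\psi(Z))_+=\operatorname{erf}\big(\sigma/(2\sqrt2)\big).$$

Two factors use disjoint sets of labels when $|k-k'|>2m/J_1$. Hence

$$\mathbb E\operatorname{Var}(F\mid\mathcal F)\le\mathbb P(|K-K'|\le2m/J_1),$$

where $K,K'$ are two full bootstrap draws for the same signs.

By Donsker's theorem, $(K/m,K'/m)$ converges in law to the minimizers on $[0,1]$ of two Brownian motions with correlation $1/2$. If these coincided, planar Brownian motion would have a two-sided cone point of angle $2\pi/3$. Almost surely it has none of angle less than $\pi$ (Evans, 1985). The expected conditional variance therefore tends to zero.

Letting $m\to\infty$, $\varepsilon\to0$, $L\to\infty$ and $\zeta\to0$, in that order, proves the theorem. $\square$

### A.6 Proof of Theorem 4.1

For central $k$, orient the increments $G_j$ outward from $k$. Let $f$ be the indicator of the cone of positive sequences in $\mathbb R^m$. Then $e^{-M}=\bar\vartheta(k)$, so $M=N+O(1)$.

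Let $\nu'$ be the law of the unit-time increments of two independent Bessel processes started at zero. The first increment on each side has finite relative entropy with respect to $\gamma$. The conditional density used for (3) then gives $\mathrm{KL}(\nu'\|\gamma)\le N+O(1)$. Since $f=1$ almost surely under $\nu'$, we have $\mathrm{KL}(\nu'\|\nu_f)=O(1)$. By (F1) and the formula for $\mathbb ER(t)$,

$$|\mu_f|^2=(4/\pi+o(1))N.$$

Pass to a subsequence on which $4N/(\pi\sqrt{2S})\to\sigma\in[0,\infty]$. Put

$$e=\frac{\mu_f}{|\mu_f|},\qquad H=\frac{|\sum_je_jG_j|^2-S}{\sqrt{2S}},\qquad\Pi=\frac{\vartheta(k)}{\bar\vartheta(k)}.$$

Then $H\Rightarrow Z$. Under the law tilted by $\Pi$, the variable $|\sum e_jG_j|^2$ is the sum of $\langle e,\xi\rangle^2$, with $\xi\sim\nu_f$, and an independent $\chi^2_{S-1}$. By (F1), $\langle e,\xi\rangle=|\mu_f|+O_P(1)$.

If $\sigma=\infty$, then $H$ separates the two laws, and $\mathbb E(1-\Pi)_+\to1$.

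If $\sigma<\infty$, then $\mathbb E\Pi\psi_L(H)\to\mathbb E\psi_L(Z+\sigma)$. Also $\mathbb E\Pi^2=\mathbb EQ_f(q)$, where $q$ is the inner product of two independent uniform unit vectors. The variable $\sqrt S\,q$ is uniformly sub-Gaussian and asymptotically standard normal, so Lemma A.1 gives $\mathbb E\Pi^2\to e^{\sigma^2}$. As in (12), $\mathbb E(\Pi-\psi_L(H))^2\to\Delta_L^2$.

In both cases $\mathbb E(1-\Pi)_+\to\operatorname{erf}(\sigma/(2\sqrt2))$, uniformly over central $k$. Multiply by $\bar\vartheta(k)$, sum over $k$, and let $\zeta\to0$. $\square$
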